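\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{times,amsmath,amssymb,enumerate}

\newcommand{\PO}{\mathcal{P}}
\newcommand{\Pex}{\mathcal{P}_{\mathit{ex}}}
\newcommand{\Pcau}{\mathcal{P}_{\mathit{cau}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\slices}{\Sigma(c,T)}
\newcommand{\ud}{\mathbf{ud}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lin}{\mathit{lin}}

\begin{document}

\title{First Order Definability of the Execution and Causal Behaviors of Bounded $p/t$-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this work we ask whether the set quantifiers of monadic second order logic (MSO) are needed
to describe the partial order behavior of a bounded $p/t$-net, or whether first order logic (FO)
is enough. The answer depends on the semantics. Let $N$ be a net in which every transition has an
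input place and an output place. We write $\Pex(N)$ for its executions, $\Pcau(N)$ for its causal
orders, and $\Pcau(N,c)$ for the causal orders that are $c$-partial-orders, that is, whose Hasse
diagram is a union of $c$ paths. The net $rN$ has $r$ copies of each place of $N$. We prove the following.
\begin{enumerate}
\item \textbf{Executions:} if $N$ is bounded, then $\Pex(N)$ is FO-definable. If $N$ is unbounded,
then $\Pex(N)$ is FO-definable whenever it is MSO-definable.
\item \textbf{Causal Counting:} there is a $3$-bounded net $N_0$, with four places and a single
reachable marking, such that $\Pcau(rN_0,2r+2)$ is not FO-definable for any $r\geq 1$.
\item \textbf{Universality:} every regular language reduces, by a first order interpretation,
to the causal behavior of a $2$-bounded net with a single reachable marking.
\item \textbf{Repeated Places:} if $N$ is bounded and each place, with at most one exception,
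is $1$-bounded or occurs at least $c$ times, then $\Pcau(N,c)$ is FO-definable.
\item \textbf{First Order Contracts:} given $c$, it is decidable whether two MSO-definable sets of
$c$-partial-orders are separated by an FO sentence. It is also decidable whether the causal
behavior of a bounded net is FO-definable.
\end{enumerate}
\end{abstract}

\section{Introduction}

De Oliveira Oliveira \cite{Oliveira2014} showed how to verify, synthesize and repair bounded
$p/t$-nets from MSO specifications of partial orders whose Hasse diagrams are covered by a given
number of paths. That work treats the execution semantics and the causal semantics side by side, and
represents both by the same kind of automaton. In this work we ask how much of the power of MSO
the nets themselves use.

For interleavings the answer is easy. If firing a word $u$ several times leads from a marking back
to itself, then so does firing $u$ once. The marking graph of a bounded net is therefore counter-free, and
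its occurrence sequences are FO-definable by the theorems of Sch\"utzenberger and of McNaughton
and Papert \cite{Schutzenberger,McNaughtonPapert}. We show that executions are first order
as well, while causal orders can encode any regular language, even if the marking never changes.
We then give conditions under which causal behaviors are first order, and an algorithm that
decides the question for any bounded net. We begin with the objects involved.

\paragraph{\textbf{Nets:}}
A $p/t$-net $N=(P,T)$ has a finite set $T$ of transitions and a finite multiset $P$ of places.
As in \cite{Oliveira2014}, we assume throughout that every transition has an input place and an output
place. A place is $b$-bounded if it never holds more than $b$ tokens, and a net is $b$-bounded if all its
places are. Nets are unlabeled: each event shows which transition has fired.
We write $rN$ for the net with $r$ copies of each place of $N$.

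\paragraph{\textbf{Two Semantics:}}
A process of $N$ orders its events according to the passage of tokens \cite{GoltzReisig}. The orders that
arise in this way form the causal behavior $\Pcau(N)$. The orders obtained from these by adding
comparabilities form the execution behavior $\Pex(N)$. Two events with the same label may be incomparable.
This is called {\em autoconcurrency}.

\paragraph{\textbf{$c$-Partial-Orders:}}
Our partial orders are finite, non-empty and labeled by $T$. Following \cite{Oliveira2014}, a
$c$-partial-order is one whose Hasse diagram is the union of $c$ directed paths, which may overlap.
We write $\PO(c,T)$ for the set of all of them, $\PO(c,T,\varphi)$ for those satisfying a sentence
$\varphi$, and $\Pcau(N,c)$ for $\Pcau(N)\cap\PO(c,T)$.

\paragraph{\textbf{Logic:}}
Formulas may use equality, the order and the labels. A set of partial orders is {\em definable} if it is the
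set of all partial orders satisfying some sentence. A {\em first order interpretation} maps a non-empty word
to a structure whose elements are pairs, each consisting of a position and an index from a fixed finite set.
The domain and the relations are given by FO formulas over the word. Inverse images
of FO-definable sets under such a map are FO-definable.

\subsection{Execution Behaviors are First Order}

\begin{theorem}[Executions]\label{thm:executions}
Let $N$ be a $p/t$-net.
\begin{enumerate}[i)]
\item If $N$ is bounded, then one can construct an FO sentence defining $\Pex(N)$.
\item Whether or not $N$ is bounded, if $\Pex(N)$ is MSO-definable then it is FO-definable.
\end{enumerate}
\end{theorem}

No parameter $c$ occurs here, although the executions of a bounded net may need arbitrarily many
paths to be covered \cite{Oliveira2014}. The best earlier results that we know of give MSO-definability.
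They were obtained for finite step transition systems by Kuske and Morin \cite{KuskeMorin} and, with
autoconcurrency, by Fanchon and Morin \cite{FanchonMorin}.

A common way to transfer first order properties from words to partial orders is to define a linearization
in the logic, as is done for Mazurkiewicz traces \cite{EbingerMuscholl}. Autoconcurrency prevents this.
A long sequence of steps, each consisting of two equally labeled events, has non-trivial
automorphisms even after a bounded number of events have been fixed. Our main tool, the Chain Lemma
(Lemma \ref{lem:chain}), lets an FO formula evaluate an automaton on {\em some} linearization without defining one.

\subsection{Causal Behaviors Can Count}

\begin{theorem}[Causal Counting]\label{thm:counting}
There is a $3$-bounded net $N_0$ with three transitions, four places, two of them $1$-bounded,
and a single reachable marking, with the following property. For all $r\geq 1$ and $c\geq 2r+2$, neither
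$\Pcau(rN_0,c)$ nor $\Pcau(rN_0)$ is FO-definable.
\end{theorem}

Every word is an occurrence sequence of $N_0$, so the counting is not done by the markings.
It comes from the requirement that each edge of the Hasse diagram carry a token of some place. The order does
not show which place this is, and when tokens are scarce the choice made for one edge determines the
choices at distant edges.

\subsection{Universality of the Causal Semantics}

The same mechanism simulates any finite automaton, with at most two tokens per place.

\begin{theorem}[Universality]\label{thm:universal}
For every regular language $R\subseteq\Gamma^+$ one can construct a $2$-bounded net $N$ with a single
reachable marking, and a first order interpretation $u\mapsto\ell_u$, such that for all $u\in\Gamma^+$
we have $u\in R$ if and only if $\ell_u\in\Pcau(N)$.
\end{theorem}

On words, FO with modular counting quantifiers defines only languages whose syntactic monoids contain no
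non-solvable group \cite{STT}. Definability in this logic is also preserved under inverse images of
interpretations. Taking for $R$ the word problem of the alternating group $A_5$, we obtain a $2$-bounded net
whose causal behavior is not definable even with modular counting.

\subsection{Repeated Places}

Repeating a place leaves the executions unchanged but may add causal orders, which is why the
synthesis results of \cite{Oliveira2014} carry a bound on multiplicities. It turns out that enough
repetition destroys the ability to count.

\begin{theorem}[Repeated Places]\label{thm:repeated}
Let $N=(P,T)$ be a bounded net and let $c\geq 1$. Suppose that every member of the multiset $P$, with at most
one exception, is $1$-bounded or occurs in $P$ at least $c$ times. Then one can construct an FO sentence
defining $\Pcau(N,c)$. If at most one member of $P$ is not $1$-bounded, the same holds for $\Pcau(N)$.
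\end{theorem}

For $1$-bounded nets this is what trace theory leads one to expect \cite{EbingerMuscholl}.
The hypotheses are close to optimal. By Theorem \ref{thm:universal}, ``$1$-bounded'' cannot be replaced by
``$2$-bounded''. By Theorem \ref{thm:counting}, for $c\geq4$ we cannot allow two exceptions, and we cannot
lower the multiplicity from $c$ to $\lfloor c/2\rfloor-1$.

\subsection{First Order Contracts}

A contract in the sense of \cite{Oliveira2014} is a pair of MSO sentences. The first describes runs that
a net must have, and the second runs that it must not have. By Theorem \ref{thm:executions}, if a bounded
net fulfills a contract under the execution semantics, then an FO sentence separates the two sets of runs.
Under the causal semantics this can fail, by Theorem \ref{thm:counting}. Our last result decides whether such
a sentence exists.

\begin{theorem}[First Order Contracts]\label{thm:contracts}
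The following problems are decidable, and in the positive case the FO sentence can be constructed.
\begin{enumerate}[i)]
\item Given $c$, $T$ and MSO sentences $\varphi^{\mathit{yes}},\varphi^{\mathit{no}}$, is some FO sentence
true on all of $\PO(c,T,\varphi^{\mathit{yes}})$ and false on all of $\PO(c,T,\varphi^{\mathit{no}})$?
\item Given $c$, $T$ and an MSO sentence $\varphi$, is $\PO(c,T,\varphi)$ FO-definable?
\item Given $c$ and a bounded net $N$, is $\Pcau(N,c)$ FO-definable? Is $\Pcau(N)$ FO-definable?
\end{enumerate}
\end{theorem}

For $c=1$, item (ii) is the classical result on words, and item (i) is due to Henckell \cite{Henckell}, see
also \cite{PlaceZeitoun2016}. First order definability has been characterized algebraically for traces
\cite{EbingerMuscholl}, for N-free pomsets of bounded width \cite{Kuske2001}, and recently for the languages of
higher dimensional automata \cite{ErlichLedentZiemianski}, see also \cite{ClementErlichLedent}. The pomsets in the
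last setting are interval orders, and they carry an additional relation that orders concurrent events.
None of these classes contains all $c$-partial-orders.

Two ideas in the proof come from earlier work. Boja\'nczyk \cite{Bojanczyk} decides definability in separator
logic on undirected graphs of bounded pathwidth, and we follow him in measuring aperiodicity relative to the
connections between interfaces. Our fixpoint rule is the one that Place and Zeitoun \cite{PlaceZeitoun2023} use
on words for the star-free closure of a finite class. What we add is a proof that this rule remains complete when
no linear order is available.

\section{p/t-Nets and Token Flows}
\label{sec:nets}

We use the notation of \cite{Oliveira2014}. A place is a triple $p=(p_0,\check p,\hat p)$. It starts with $p_0$
tokens, and a transition $t$ takes $\hat p(t)$ tokens from it and then puts $\check p(t)$ tokens in it.
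Different copies of a place are treated as different places. Let $\ell=(V,<,l)$ be a partial order.
For an event $v$ we write $\hat p(v)$ for $\hat p(l(v))$, and for $X\subseteq V$ we let
$\hat p(X)=\sum_{v\in X}\hat p(v)$. We do the same for $\check p$.

\begin{definition}[Flow]
A $p$-flow on $\ell$ is a function $f$ from the pairs $v<v'$ to $\N$ such that
$\sum_{v'}f(v,v')\leq\check p(v)$ and $\sum_{v'}f(v',v)\leq\hat p(v)$ for every $v$, and such that
$\hat p(V)-\sum_{v<v'}f(v,v')\leq p_0$. The flow {\em covers} the pairs on which it is positive.
\end{definition}

Here $f(v,v')$ counts the tokens produced by $v$ and consumed by $v'$. All other consumed tokens are initial.
Counting the conditions between each two events of a process gives one flow for each place, and every family
of flows comes from a process. This is the token flow description of Juh\'as, Lorenz and Desel \cite{JLD}.
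Thus $\ell\in\Pex(N)$ if and only if $\ell$ has a $p$-flow for every $p\in P$. Moreover, $\ell\in\Pcau(N)$
if and only if these flows can be chosen so that together they cover every edge of the Hasse diagram.
We call such edges {\em Hasse edges}.

An {\em ideal} is a downward closed set of events. Every linearization of an ideal of an execution is
an occurrence sequence. For an ideal $X$, let $X^\circ$ be the ideal $X\setminus\max X$, and let
$$\sigma_p(X)=p_0+\check p(X^\circ)-\hat p(X).$$
This is the number of tokens left in $p$ when $X^\circ$ has fired and the events of $\max X$ have taken their tokens.

\begin{lemma}\label{lem:hall}
Let $E$ be a set of Hasse edges of $\ell$. Some $p$-flow covers $E$ if and only if
\begin{enumerate}[(a)]
\item each event $v$ is the source of at most $\check p(v)$ and the target of at most $\hat p(v)$ edges of $E$, and
\item for each ideal $X$, at most $\sigma_p(X)$ edges of $E$ lead from $X^\circ$ to $V\setminus X$.
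\end{enumerate}
\end{lemma}

For $E=\emptyset$ this says that $\ell$ is an execution if and only if all $\sigma_p(X)$ are non-negative,
which is the characterization of Kiehn and Vogler \cite{Kiehn,Vogler}. The proofs of this lemma and of the
other auxiliary statements are in the appendix.

We call $p$ a {\em pool} if $\check p(t)=\hat p(t)\leq1$ for all $t$, and we say that $t$ {\em uses} $p$ if this
value is $1$. A net made of pools has a single reachable marking. For a pool $p$, a $p$-flow is the same thing as a
partition of the events that use $p$ into at most $p_0$ chains. It covers the pairs that are consecutive in one of
the chains.

The {\em width} of $\ell$ is the largest size of an antichain. If the width is at most $w$, then each non-empty ideal
is the downward closure of a $w$-tuple. On such orders we may therefore let FO formulas quantify over ideals.
A $c$-partial-order has width at most $c$, and at most $c$ Hasse edges leave each of its ideals.

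\begin{proposition}\label{prop:cpo}
For all $c$ and $T$ one can construct an FO sentence defining $\PO(c,T)$.
\end{proposition}

\section{Slice Languages}
\label{sec:slices}

We recall what we need from \cite{Oliveira2014}. A {\em slice} is a DAG with $T$-labeled center vertices,
a numbered in-frontier and a numbered out-frontier. Each in-frontier vertex has exactly one edge, which is outgoing,
and each out-frontier vertex has exactly one edge, which is incoming. If the out-frontier of one slice has the size of the
in-frontier of another, then the two are glued by fusing the edges at equally numbered frontier vertices.
The finite alphabet $\slices$ consists of the slices with one center vertex and frontiers of size at most $c$.
A word over $\slices$ is {\em glueable} if each letter can be glued to the next. It is a {\em unit decomposition}
of a DAG $H$ if gluing yields $H$, with empty frontiers.

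For $\PO\subseteq\PO(c,T)$, let $\ud(\PO)\subseteq\slices^+$ be the set of all unit decompositions of Hasse
diagrams of members of $\PO$. In the terminology of \cite{Oliveira2014}, this is the saturated, transitively
reduced slice language representing $\PO$.

\begin{theorem}[\cite{Oliveira2010,Oliveira2012,Oliveira2014}]\label{thm:known}
Let $\varphi$ be an MSO sentence and let $N=(P,T)$ be $b$-bounded. For each $c$ one can construct finite automata
accepting $\ud(\PO(c,T,\varphi))$ and $\ud(\Pcau(N,c))$. Moreover, $\Pcau(N)=\Pcau(N,b|P|)$.
\end{theorem}

Let $u\in\slices^+$ be glueable. Its {\em connection} is the triple $\con(u)=(n,\rho,n')$, where $n$ and $n'$ are the
frontier sizes of the glued slice, and $(i,j)\in\rho$ if a path leads from in-frontier vertex $i$ to out-frontier
vertex $j$. For all other words we set $\con(u)=0$. Then $\con$ is a morphism into a finite semigroup, in which
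relations are composed if the sizes match and the product is $0$ otherwise.

For glueable $u$, let $\mathfrak A(u)$ be the structure on the center vertices with the labels, the reachability
order, and unary predicates $\mathit{in}_i$ (reachable from in-frontier vertex $i$) and $\mathit{out}_j$
(reaches out-frontier vertex $j$). We write $u\equiv_k u'$ if $\con(u)=\con(u')$ and, unless this value is $0$,
the structures $\mathfrak A(u)$ and $\mathfrak A(u')$ satisfy the same FO sentences of quantifier rank at most $k$.

\begin{lemma}\label{lem:congruence}
The relation $\equiv_k$ is a congruence on $\slices^+$. If $\con(u)$ is idempotent, then $u^n\equiv_k u^{n'}$
for all sufficiently large $n$ and $n'$.
\end{lemma}

\section{First Order Logic and Maximal Chains}
\label{sec:chain}

Fix a finite alphabet $\Sigma$, a morphism $h$ from $\Sigma^+$ onto a finite semigroup $M$, and a morphism $\tau$
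from $M$ to a finite semigroup $M'$. Subsets of $M$ are multiplied elementwise. For $A\subseteq M$, let $A^\omega$ be the
idempotent power of $A$ and let $A^\sharp=\bigcup_{n\geq0}A^{\omega+n}$.

\begin{definition}\label{def:family}
$\F$ is the least family of subsets of $M$ that contains the singletons, is closed under products, and contains
$A^\sharp$ whenever $A\in\F$ and $\tau$ maps $A$ to a single idempotent.
\end{definition}

The family $\F$ is a computable finite semigroup. By induction, $\tau$ is constant on each $A\in\F$, and we denote its
value by $\tau(A)$. Let $\F^1$ be $\F$ with a new identity $1$. The {\em rank} $\rk(A)$ is the number of
$B\in\F^1$ with $A\in\F^1B\F^1$. Thus $\rk(1)=1$, all other ranks are at least $2$, and $\rk(AB)\geq\max(\rk(A),\rk(B))$.
A sequence $A_1,\dots,A_n$ in $\F$ with $n\geq2$ is {\em smooth} if all $A_i$ and all $A_iA_{i+1}$ have the same rank.

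\begin{lemma}[Smooth Products]\label{lem:smooth}
Given $A,B\in\F$ and $\nu\in M'$, one can compute a set $U(A,B,\nu)\in\F$ such that $A_1\cdots A_n\subseteq U(A,B,\nu)$
for every smooth sequence with $A_1=A$, $A_n=B$ and $\tau(A_1\cdots A_n)=\nu$.
\end{lemma}

A {\em system} is a finite ordered set $(\mathcal C,\preceq)$ in which each pair $(x,y)$ with $y$ an immediate
successor of $x$ is labeled by a letter of $\Sigma$. For $x\prec y$, a {\em word from $x$ to $y$} is the sequence of
labels along a maximal chain of the interval $[x,y]$. The system is {\em coherent} if, for all $x\prec y$, all words from $x$
to $y$ have the same image $\tau(x,y)$ under $\tau\circ h$. Formulas over coherent systems may use $\preceq$, the labels,
and the binary predicates $\tau(x,y)=\nu$.

\begin{lemma}[Chain Lemma]\label{lem:chain}
One can construct FO formulas $\theta_A(x,y)$, for $A\in\F$, such that the following holds in every coherent system.
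\begin{enumerate}[i)]
\item If $\theta_A(x,y)$ holds, then $x\prec y$ and $h(u)\in A$ for some word $u$ from $x$ to $y$.
\item Every pair $x\prec y$ satisfies some $\theta_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a family $\theta=(\theta_A)_{A\in\F}$ {\em sound} if it satisfies (i). We always let $\theta_1(x,y)$ be $x=y$.
A pair $x\preceq y$ is {\em certified by} $A\in\F^1$ if $\theta_A(x,y)$ holds. It is {\em $(\theta,k)$-heavy} if some pair
inside $[x,y]$ is certified by a set of rank at least $k$, and {\em $(\theta,k)$-light} otherwise. For each $k\geq2$ we
construct a sound family $\theta$ that certifies all $(\theta,k)$-light pairs. This suffices, since for $k>|\F^1|$ all pairs are light.

For $k=2$, certify each pair labeled by a letter $a$ with $\{h(a)\}$. Then only the pairs $(x,x)$ are light.

Now let $\theta$ be the family for $k$. Until we define the next family, the words heavy, light and certified refer to
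$\theta$ and $k$. A pair is a {\em block with value} $A_1A_2A_3$ if it is a concatenation of three pairs certified by
$A_1,A_2,A_3\in\F^1$, where $\rk(A_2)\geq k$. A block may have several values. Each value has rank at least $k$, and by
soundness it contains the image of a word across the block.

{\em A pair is heavy if and only if it is a concatenation of one or more blocks.} One direction is clear. For the other, let
$(x,y)$ be heavy and use induction on the size of $[x,y]$. Choose $z$ minimal in $[x,y]$ such that $(x,z)$ is heavy. By
minimality, a pair witnessing this has the form $(x',z)$. Since $k\geq2$ we have $x'\prec z$, so $(x,x')$ is light and hence
certified. If $(z,y)$ is light, then it is certified too, and $(x,y)$ is a block. Otherwise $(x,z)$ is a block with $A_3=1$,
and the induction hypothesis applies to $(z,y)$.

Call $(x,y)$ {\em tame} if there are no two consecutive blocks inside $[x,y]$ with values $A,A'$ such that $\rk(AA')>k$.
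Inside a tame pair, any values of two or more consecutive blocks form a smooth sequence. Define $\theta'_C(x,y)$ to hold in
the following three cases, all of which are expressible in FO.
\begin{enumerate}
\item $\theta_C(x,y)$ holds.
\item $(x,y)$ is a block with value $C$, or a concatenation of two blocks with values whose product is $C$.
\item $(x,y)$ is tame, it is the concatenation of a block with value $A$, a heavy pair, and a block with value $B$, and
$C=U(A,B,\tau(x,y))$.
\end{enumerate}

The first two cases are clearly sound. In the third, split the heavy pair into blocks in any way. We obtain a smooth sequence
of values $A=A_1,\dots,A_n=B$ and a word $u$ from $x$ to $y$ with $h(u)\in A_1\cdots A_n$. By coherence,
$\tau(A_1\cdots A_n)=\tau(x,y)$. Hence $h(u)\in C$ by Lemma \ref{lem:smooth}. Note that the splitting only has to exist. The
formula does not define it.

Finally, let $(x,y)$ be $(\theta',k+1)$-light. Because of Case 2, it is tame. If it is $(\theta,k)$-light, it is already
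certified. Otherwise it is a concatenation of $n\geq1$ blocks. Then Case 2 applies if $n\leq2$, and Case 3 applies if
$n\geq3$. $\square$
\end{proof}

A regular language is {\em aperiodic} if its syntactic monoid satisfies $s^\omega=s^{\omega+1}$. Equivalently, for all words
$\alpha,u,\beta$, membership of $\alpha u^n\beta$ in the language is eventually constant in $n$.

\begin{corollary}\label{cor:lin}
Let $R\subseteq T^*$ be regular and aperiodic, and let $w\geq1$. One can construct an FO formula $\lin_R(D)$ with the
following property, for every ideal $D$ of a partial order of width at most $w$. If all linearizations of $D$ are in $R$, then
$\lin_R(D)$ holds. If $\lin_R(D)$ holds, then some linearization of $D$ is in $R$.
\end{corollary}

\begin{proof}
Let $h$ be the syntactic morphism of $R$ restricted to $T^+$, and let $M'$ be trivial. Since $\{s\}^\sharp=\{s^\omega\}$, the
family $\F$ consists of singletons. Order the ideals by inclusion and label $(D,D\cup\{v\})$ by $l(v)$. This is a coherent
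system, and FO formulas over it translate into FO formulas over the partial order. The words from $\emptyset$ to $D$ are the
linearizations of $D$. So let $\lin_R(D)$ say that $\theta_{\{s\}}(\emptyset,D)$ holds for some $s\in h(R\cap T^+)$, or that
$D=\emptyset$ and $R$ contains the empty word. $\square$
\end{proof}

\section{Proofs of the Main Results}
\label{sec:proofs}

For a net $N=(P,T)$ and a vector $m\in\N^P$, let $\Cov(m)$ be the set of occurrence sequences that lead from the initial marking
to a marking $m'\geq m$. If $N$ is bounded, then its marking graph gives an automaton for $\Cov(m)$.

\begin{lemma}\label{lem:cov}
If $\Cov(m)$ is regular, then it is aperiodic.
\end{lemma}

\begin{proof}
In $\alpha u^n\beta$, the token count at a given position of the $i$-th copy of $u$ is an affine function of $i$. So enabledness
within $u^n$ only has to be checked in the first and last copies. For $n\geq1$, membership of $\alpha u^n\beta$ is therefore a fixed
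finite conjunction of inequalities affine in $n$. Its truth value is eventually constant. $\square$
\end{proof}

\paragraph{\textbf{Proof of Theorem \ref{thm:executions}:}}
For a non-empty multiset $Q$ of transitions, or a non-empty set $Q$ of events, let $m_Q=(\hat p(Q))_{p\in P}$. Assume first that
\begin{enumerate}[(a)]
\item all executions have width at most some number $w$, and
\item all languages $\Cov(m_Q)$ are regular.
\end{enumerate}
Consider the statement: the width is at most $w$, and every non-empty ideal $X$ satisfies $\lin_{\Cov(m_{\max X})}(X^\circ)$.
By Lemma \ref{lem:cov} and Corollary \ref{cor:lin} this is an FO sentence, since there are finitely many possibilities for the
labels of $\max X$.

If $\ell$ is an execution, then every linearization of $X^\circ$ is an occurrence sequence, and it lies in $\Cov(m_{\max X})$ because
$\sigma_p(X)\geq0$ for all $p$. So $\ell$ satisfies the sentence. Conversely, if $\ell$ satisfies the sentence, then for each non-empty $X$ some
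linearization of $X^\circ$ lies in $\Cov(m_{\max X})$. This gives $\sigma_p(X)\geq0$ for all $p$, so $\ell$ is an execution by
Lemma \ref{lem:hall}. It remains to establish (a) and (b).

Let $N$ be $b$-bounded. Then (b) holds effectively. If $Q$ is an antichain of an execution and $X$ is its downward closure, then
$\sigma_p(X)\geq0$ implies $\hat p(Q)\leq b$. Every transition has an input place, so $|Q|\leq b|P|$. This proves (i).

Now let $\Pex(N)$ be defined by an MSO sentence $\psi$. Write $u;Q$ for the chain $u$ followed by an antichain labeled by $Q$.
By Lemma \ref{lem:hall}, $u;Q$ is an execution if and only if $u\in\Cov(m_Q)$. For fixed $Q$ this is an MSO property of $u$, so (b) follows
from B\"uchi's theorem. Sufficiently large sets without structure satisfy the same MSO sentences of a given quantifier rank, and
ordered sums preserve this equivalence (see \cite{Libkin} for the game arguments). Hence there is an $n_0$ such that, if $Q$ consists of
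$n\geq n_0$ copies of one transition $t$, the truth of $\psi$ in $u;Q$ does not depend on $n$. If (a) failed, some execution would have an
antichain $Q$ of $n_0$ events with the same label $t$. Let $u$ linearize the events strictly below members of $Q$. Then $u;Q$ is an
execution, and it stays one when any number of copies of $t$ are added to $Q$. This is impossible, as $t$ has an input place.
This proves (ii). $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:counting}:}}
The net $N_0$ has transitions $t_1,t_2,t_3$ and the following four pools.
\begin{center}
\begin{tabular}{l@{\quad}|@{\quad}c@{\qquad}c@{\qquad}c@{\qquad}c}
pool & $s_1$ & $s_2$ & $p$ & $q$\\ \hline
tokens & 1 & 1 & 3 & 3\\
used by & $t_1,t_3$ & $t_2$ & $t_1,t_2,t_3$ & $t_1,t_2$
\end{tabular}
\end{center}
Fix $r\geq1$. For $n\geq1$, the order $\ell_n$ has events $x_i,x_i',y_i,y_i'$ for $0\leq i<(n+1)r$. It is generated by the two chains
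$$x_0<x_0'<x_1<x_1'<\cdots\qquad\mbox{and}\qquad y_0<y_0'<y_1<y_1'<\cdots$$
and by the {\em cross edges} $e_i=(x_i,y_{i+r})$ and $f_i=(y_i,x_{i+r})$ for $0\leq i<nr$. Thus $x_i$ is below $y_j$, or below $y_j'$, exactly
when $j\geq i+r$, and $x_i'$ is below them exactly when $j>i+r$. The same holds with the chains exchanged. The Hasse edges are the edges of
the two chains and the cross edges. We label $x_i$ by $t_3$ if $i<r$ or $i\geq nr$. The other events of the $x$-chain are labeled $t_1$,
and the $y$-chain is labeled $t_2$.

The cross edges form $2r$ paths of length $n$, which we call {\em zigzags}. They start at the events $x_i$ and $y_i$ with $i<r$. In particular,
$\ell_n$ is a $(2r+2)$-partial-order. We claim that $\ell_n\in\Pcau(rN_0)$ if and only if $n$ is even. This proves the theorem, because
$\ell_n$ is obtained from the unary word of length $n+1$ by a first order interpretation, and FO cannot define the parity of the length of a word.

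Let $n$ be even. The pools $s_1$ and $s_2$ cover the edges of the two chains. For $0\leq i<r$, give the $i$-th copy of $p$ three chains: the zigzag
from $x_i$, the rest of the $x$-chain, and the rest of the $y$-chain. Do the same for the $i$-th copy of $q$ with the zigzag from $y_i$, leaving out
the events labeled $t_3$. This zigzag contains no such event, because it ends on the $y$-chain. All Hasse edges are now covered.

Conversely, fix flows covering all Hasse edges. Only the $2r$ copies of $p$ and $q$ can cover cross edges. Let $r-1\leq i,j<nr$ and $|i-j|\leq1$.
The events $x_i'$ and $y_j'$ are incomparable and both use $p$ and $q$. So their downward closure $X$ has $\sigma_p(X)=\sigma_q(X)=1$. The cross edges
from $X^\circ$ to the complement of $X$ are
$$C_{i,j}=\{e_k : j-r<k\leq i\}\cup\{f_k : i-r<k\leq j\},$$
and there are exactly $2r$ of them. By Lemma \ref{lem:hall}, each copy of $p$ or $q$ covers at most one. Hence covering is a bijection between the
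$2r$ copies and $C_{i,j}$.

For $r\leq i<nr$, the set $C_{i,i-1}$ arises from $C_{i-1,i-1}$ by replacing $f_{i-r}$ with $e_i$. So these two edges are covered by the same copy.
Symmetrically, so are $e_{i-r}$ and $f_i$. Therefore each zigzag is covered by a single copy. The first edges of the zigzags form $C_{r-1,r-1}$,
so different zigzags belong to different copies. The $r$ zigzags that start on the $x$-chain begin with an event labeled $t_3$, and hence take up all
copies of $p$. The zigzag from $y_0$ is then covered by a copy of $q$. It cannot end in $x_{nr}$, which is labeled $t_3$. So $n$ is even. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:universal}:}}
We pass from words to graphs, from graphs to a covering problem, and from there to partial orders.

{\em Graphs.} Fix an automaton for $R$ with one initial state. We unroll it along $u\in\Gamma^+$ into a DAG $G_u$ that has $\lambda$ layers of $d$ nodes
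for each letter of $u$. Arcs join consecutive layers. The first and last layers of a letter hold copies of the states, and the last layer is copied
into the first layer of the next letter. The second layer has a node for each transition of the automaton that reads the letter, with an arc from the
state in which the transition starts. In the later layers, nodes standing for transitions into the same state are merged two at a time until they
reach that state. By padding with isolated nodes and with layers that copy the previous one, we make $d$ and $\lambda$ depend only on $R$, and we make
$\lambda$ a multiple of $16$.

Every node has at most two predecessors, and a node with two predecessors is the only successor of each. The {\em source} is the initial state in the
first layer of $G_u$, and the {\em targets} are the final states in the last layer. Then $u\in R$ if and only if a target is reachable from the source.
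Number the nodes $1,\dots,n$ layer by layer, so that $0<j-i<2d$ for each arc from $i$ to $j$.

{\em Covering.} A {\em cell} is a pair $(i,j)$ of nodes with $|i-j|<2d$. We build a DAG $G_u'$ on cells. Node $j$ becomes the cell $(j,j)$. If $j$ has one
predecessor $i$, or two predecessors $i<i'$, we add respectively the arcs
$$(i,i)\to(i,j)\to(j,j)\qquad\mbox{or}\qquad (i,i),(i',i')\to(i,i')\to(i,j)\to(j,j).$$
The intermediate cells are pairwise distinct, so reachability between nodes is unchanged. A cell of $G_u'$ is {\em required} if it is the source, or if it has
a predecessor and is not a target. Suppose that each cell with a predecessor must choose between covering itself and covering all its predecessors.

We claim that all required cells can be covered if and only if $u\in R$. Given a path from the source to a target, let the cells on it after the source cover
their predecessors, and let all other cells with a predecessor cover themselves. This covers every required cell. Conversely, the source must be covered by a
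successor. That successor does not cover itself, so it is a target or is in turn covered by a successor. Since $G_u'$ is acyclic, we eventually reach a target.

{\em Partial orders.} The events of $\ell_u$ are $1,\dots,n+6d$, and $v$ is below $v'$ if $v'-v\geq4d$. The Hasse edges are the pairs with $4d\leq v'-v<8d$.
We identify the cell $(i,j)$ with the Hasse edge $(i,j+6d)$. We now define certain sets of events, called {\em gadgets}.

For each cell $\gamma$ of $G_u'$ that has a predecessor, the endpoints of $\gamma$ and of its predecessors form a {\em large} gadget. Different cells give different
gadgets. If $\gamma$ has one predecessor, the two edges share one endpoint and their other endpoints are incomparable. A partition of the gadget into at most two
chains then covers exactly one of the two edges, and both outcomes are possible. If $\gamma=(i,i')$ has two predecessors, the gadget consists of two incomparable
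events below two incomparable events. A partition into at most two chains then covers either $(i,i)$ and $(i',i')$, or $(i,i')$ and $(i',i)$. The cell $(i',i)$ is not
in $G_u'$. In both cases the partitions are thus exactly the two choices of $\gamma$.

For each Hasse edge that is not a required cell, its two endpoints form a {\em small} gadget. Every event lies in a small gadget, since Hasse edges of length
exactly $4d$ are not cells.

All gadgets have diameter less than $8d$. Let $P$ be the finite set of classes of sets of two, three or four integers of diameter less than $8d$, modulo translation
by multiples of $16d$. We make each class a pool, with one token if its sets have two elements and with two tokens otherwise. The transitions are the non-empty subsets
of $P$, and a transition uses its members. This defines $N$, independently of $u$. We label each event of $\ell_u$ by the set of classes of the gadgets that contain it.

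Two different gadgets in the same class are at distance more than $8d$. So one lies entirely below the other, and no Hasse edge joins them. A chain partition for a pool
therefore restricts to chain partitions of its gadgets, and these cover the same Hasse edges. Conversely, arbitrary partitions of the gadgets into the allowed number of chains can be concatenated.
The small gadgets cover precisely the Hasse edges that are not required cells. Hence $\ell_u\in\Pcau(N)$ if and only if the required cells can be covered, that is, if and
only if $u\in R$.

Finally, assign $d\lambda$ consecutive events to each position of $u$, and the remaining $6d$ events to the last position. Since $16d$ divides $d\lambda$, the label of an event is
determined by its index within its position, the letters at bounded distance, and the distances to the ends of $u$ counted up to a constant. The order between two events
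is determined by their indices, the order of their positions, and the distance between these counted up to a constant. So $u\mapsto\ell_u$ is a first order interpretation. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:repeated}:}}
By Theorem \ref{thm:executions} and Proposition \ref{prop:cpo}, we may restrict attention to orders $\ell$ that are both executions and $c$-partial-orders. Let $N$ be $b$-bounded.
All linearizations of an ideal $D$ are occurrence sequences leading to the same marking, so $\lin_{\Cov(m)}(D)$ says exactly that this marking is at least $m$. Hence FO can
determine the value $\sigma_p(X)\in\{0,\dots,b\}$. By Lemma \ref{lem:hall}, if a set of Hasse edges is FO-definable with parameters, then FO can say that some $p$-flow covers it.
In particular, the set $E_p$ of all Hasse edges covered by at least one $p$-flow is FO-definable.

Suppose that $p$ is $1$-bounded. Going through a linearization of $\ell$, each event that needs a token of $p$ finds only one unused token. So the $p$-flow is unique, and it covers $E_p$.

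Suppose that $p$ occurs at least $c$ times. Let $\pi_1,\dots,\pi_c$ be paths covering the Hasse diagram, and let $E_{p,i}$ be the set of edges of $E_p$ on $\pi_i$. A path enters an event,
leaves an event, or leaves an ideal at most once. So each condition of Lemma \ref{lem:hall} counts at most one edge of $E_{p,i}$. If it counts an edge $e$, then it holds because some
$p$-flow covers $e$. If it counts none, then it holds because $\ell$ is an execution. Thus the $i$-th copy of $p$ can cover $E_{p,i}$, and the copies together cover $E_p$.

The non-exceptional places can therefore simultaneously cover the union $E$ of their sets $E_p$, and they can cover no other Hasse edge. So $\ell$ is a causal order if and only if some flow
of the exceptional place covers all Hasse edges outside $E$ or, when there is no exceptional place, no such edge exists. This is an FO condition. The paths $\pi_i$ were used only for repeated
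places, so the last statement of the theorem follows in the same way. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:contracts}:}}
Let $\PO_1,\PO_2\subseteq\PO(c,T)$ be given by automata for $\ud(\PO_1)$ and $\ud(\PO_2)$. Let $h:\slices^+\to M$ be the product of the two syntactic morphisms and $\con$, where $M$ is its image.
Let $\tau$ be the projection to the last component, and let $M_i=h(\ud(\PO_i))$. Then $\ud(\PO_i)=h^{-1}(M_i)$. Compute $\F$ as in Definition \ref{def:family}. We claim that
\begin{center}
{\em an FO sentence separates $\PO_1$ from $\PO_2$ if and only if no $A\in\F$ meets both $M_1$ and $M_2$.}
\end{center}

For the forward direction, we show that for every $k$, each $A\in\F$ is contained in the $h$-image of a single $\equiv_k$-class. This is clear for singletons, and it passes to products because
$\equiv_k$ is a congruence. Suppose that it holds for $A$ and the class of $u$, and that $\tau(A)=\con(u)$ is idempotent. Each element of $A^\sharp$ lies in $A^n$ for arbitrarily large $n$, and is then
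the image of a word equivalent to $u^n$. By Lemma \ref{lem:congruence}, all these words lie in one class when $n$ is large. This completes the induction. If some $A\in\F$ meets both $M_1$ and $M_2$,
we thus get, for every $k$, words $u_1\equiv_k u_2$ with $u_i\in\ud(\PO_i)$. The partial orders $\mathfrak A(u_i)\in\PO_i$ agree on all sentences of quantifier rank $k$. So no FO sentence separates the two sets.

For the other direction, we associate a system with each $\ell\in\PO(c,T)$. A {\em cut} is an ideal together with a numbering of the Hasse edges that leave it. One cut is strictly below another if its ideal
is strictly contained in the ideal of the other. Two cuts with ideals $D$ and $D\cup\{v\}$ determine a letter of $\slices$ with center $v$, which we take as their label. There is a least cut $\bot$ and a greatest
cut $\top$, and every word from $\bot$ to $\top$ is a unit decomposition of the Hasse diagram of $\ell$.

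Let $x\prec y$ be cuts, let $e$ be the $i$-th edge of $x$, and let $e'$ be the $j$-th edge of $y$. In any word from $x$ to $y$, frontier vertex $i$ is connected to frontier vertex $j$ exactly when $e=e'$ or the target
of $e$ is less than or equal to the source of $e'$. So the system is coherent, and its predicates are FO-definable in $\ell$. A cut is named by a bounded tuple of events, so the formulas of the Chain Lemma
translate into FO formulas over $\ell$. Let $\psi$ be the disjunction of $\theta_A(\bot,\top)$ over all $A\in\F$ that meet $M_1$.

Every $\ell\in\PO_i$ satisfies some $\theta_A(\bot,\top)$, and each such $A$ meets $M_i$. Hence $\psi$ is true on $\PO_1$. If no member of $\F$ meets both $M_1$ and $M_2$, then $\psi$ is false on $\PO_2$. This proves the claim.

Item (i) now follows from Theorem \ref{thm:known}. By Proposition \ref{prop:cpo}, a set $\PO\subseteq\PO(c,T)$ is FO-definable if and only if it is FO-separable from $\PO(c,T)\setminus\PO$. The slice language of the
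latter set is $\ud(\PO(c,T))\setminus\ud(\PO)$. So items (ii) and (iii) follow from Theorem \ref{thm:known} as well. $\square$

\section{Conclusion}

The two partial order semantics of bounded $p/t$-nets admit the same algorithms in \cite{Oliveira2014}, but they need different logics. Execution behaviors are always first order. Causal behaviors can encode every
regular language, and it is decidable when they are first order. We leave two questions open. For $c\geq4$, the least multiplicity of places that forces $\Pcau(N,c)$ to be first order for all bounded nets lies between
$\lfloor c/2\rfloor$ and $c$, and we do not know its exact value. We also have not determined the complexity of the problems in Theorem \ref{thm:contracts}.iii.

\appendix

\section{Proofs of Auxiliary Results}

\paragraph{\textbf{Proof of Lemma \ref{lem:hall}:}}
Condition (a) is clearly necessary, so assume it. Send one token along each edge of $E$. An event $v$ is left with $\check p(v)$ minus its out-degree in $E$ tokens to offer, and with $\hat p(v)$ minus its in-degree in $E$
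requests. A $p$-flow covering $E$ exists if and only if the requests can be matched to distinct tokens, each of them initial or offered by a strictly smaller event. By Hall's theorem, this is possible if and only if, for every
$X\subseteq V$, the number of requests of $X$ is at most $p_0$ plus the number of tokens offered strictly below members of $X$. Passing to the downward closure of $X$ does not change the second quantity and does not decrease the first.
So it suffices to consider ideals, for which the inequality reads
$$\hat p(X)-|E\cap(V\times X)|\;\leq\; p_0+\check p(X^\circ)-|E\cap(X^\circ\times V)|.$$
Every edge ending in $X$ starts in $X^\circ$, so this is condition (b). $\square$

\paragraph{\textbf{Proof of Proposition \ref{prop:cpo}:}}
Order the events and the Hasse edges together by placing each edge above its source and below its target, and taking the transitive closure. A set of events and edges lies on one directed path if and only if it is a chain
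in this order. By Dilworth's theorem, $c$ paths cover the Hasse diagram if and only if this order has no antichain of size $c+1$. Hasse edges and the extended order are FO-definable, so this is an FO condition. $\square$

\paragraph{\textbf{Proof of Lemma \ref{lem:congruence}:}}
Both statements are trivial when the connection is $0$. If $uu'$ is glueable, then $\mathfrak A(uu')$ is obtained from the disjoint union of $\mathfrak A(u)$ and $\mathfrak A(u')$ as follows. A vertex $v$ of the first part is
below a vertex $v'$ of the second if $\mathit{out}_j(v)$ and $\mathit{in}_j(v')$ hold for some $j$. A vertex of the second part satisfies the new predicate $\mathit{in}_i$ if it satisfies $\mathit{in}_j$ for some pair $(i,j)$ in the
relation of $\con(u)$. The predicates $\mathit{out}_j$ on the first part are treated symmetrically. Given the connections and the two parts, these definitions are quantifier-free. Disjoint unions with marked parts preserve equivalence
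up to rank $k$, so $\equiv_k$ is a congruence.

If $\con(u)$ is idempotent, then $\con(u^n)=\con(u)$ for all $n\geq1$. In $\mathfrak A(u^n)$, the order between a vertex of the $i$-th copy and a vertex of the $j$-th copy, for $i\leq j$, thus depends only on the two vertices of $u$ and on
$\min(j-i,2)$. The unary predicates depend only on the vertex of $u$ and on whether its copy is the first or the last. So $\mathfrak A(u^n)$ is obtained from the unary word of length $n$ by a fixed first order interpretation. All
sufficiently long unary words satisfy the same FO sentences of a given rank \cite{Libkin}. $\square$

\paragraph{\textbf{Proof of Lemma \ref{lem:smooth}:}}
We use Green's relations in the finite semigroup $\F$, for which we refer to \cite{Pin}. If $\rk(YZ)=\rk(Y)$, then $YZ$ and $Y$ are $\mathcal J$-equivalent, and hence $\mathcal R$-equivalent by finiteness. Dually, $\rk(YZ)=\rk(Z)$ gives
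$YZ\mathrel{\mathcal L}Z$. In a smooth sequence we therefore have $A_i\mathrel{\mathcal R}A_iA_{i+1}\mathrel{\mathcal L}A_{i+1}$. Since $\mathcal R$ is preserved by multiplication on the left and $\mathcal L$ by multiplication on the right,
induction gives $A\mathrel{\mathcal R}A_1\cdots A_n\mathrel{\mathcal L}B$. So all products in question lie in one $\mathcal H$-class $H$, which is determined by $A$ and $B$. By the Clifford--Miller theorem,
$A_1\mathrel{\mathcal R}A_1A_2\mathrel{\mathcal L}A_2$ implies that the $\mathcal J$-class of $A$ contains an idempotent. All its elements are then regular.

We may thus assume that $H$ has an element $W$ with $\tau(W)=\nu$ and $WW'W=W$ for some $W'\in\F$. Otherwise there is no product to contain, and any member of $\F$ will do. Let $I$ be the idempotent $WW'$, and let $G$ be its
$\mathcal H$-class, which is a group. By Green's lemma, $Z\mapsto ZW'$ is a bijection from $H$ to $G$ with inverse $Y\mapsto YW$. If $\tau(Z)=\nu$, then $\tau(ZW')=\tau(I)$.

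Let $Y_1,\dots,Y_m$ be the elements of $G$ that $\tau$ maps to the idempotent $\tau(I)$. Each $Y_i^\sharp$ belongs to $\F$ and includes both $Y_i^\omega=I$ and $Y_i^{\omega+1}=Y_i$. Put
$$U(A,B,\nu)=Y_1^\sharp\cdots Y_m^\sharp\,W.$$
Choosing $Y_i$ in the $i$-th factor and $I$ in the others shows that this set includes every $Y_iW$. Hence it includes every $Z\in H$ with $\tau(Z)=\nu$. $\square$

\end{document}
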